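\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Optimal Tradeoff between Load and Request Distance\\ for Spatial Power of $d$ Choice Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online allocation of $n$ uniformly located users to $n$ servers on a two-dimensional torus, with the servers on a grid or placed uniformly at random. A policy is \emph{oblivious} if each user draws $d$ candidate servers from a distribution that depends only on its location. The rule that selects among the candidates is unrestricted. For every fixed $d\ge2$ and every budget of at least twice the server spacing on the expected request distance, we determine the least maximum load of an oblivious policy, up to a factor $1+o(1)$ and an additive $O(\log\log n)$. When the budget is a constant multiple of the spacing, the optimum is
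\[
(1+o(1))\left(\frac{d\log n}{2^{d-1}\log\log n}\right)^{1/d}.
\]
Thus every extra choice lowers the exponent, but no fixed number of oblivious choices combines the $O(\log\log n)$ load of classical two-choice allocation with the request distance of nearest-server allocation. The number of choices required for this is $(1+o(1))\log\log n/\log\log\log n$. Finally, we show that two probes suffice if the second may depend on the load found by the first. We give such a policy whose expected request distance is $1+o(1)$ times the mean distance to the nearest server. Its maximum load is $(1+o(1))\log\log n/\log\log\log n$, which is optimal in its class.
\end{abstract}

\section{Introduction}\label{sec:intro}

When users and servers are spread over a physical region, an allocation has two costs. One is the \emph{maximum load}, the largest number of users assigned to a server. The other is the \emph{request distance} between a user and its server, which governs latency and transmission energy. In a large network both must be controlled while each user contacts only a few servers.

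Either cost is easy to control alone. Let $n$ users arrive one at a time at $n$ servers. Sending each user to its nearest server minimizes the request distance, but gives maximum load $\Omega(\log n/\log\log n)$. Under the \emph{Power of Two} (POT) policy, each user takes the less loaded of two uniformly random servers. The maximum load is then $O(\log\log n)$ \cite{abku}, but a typical request crosses a constant fraction of the network. Any fixed number $d>2$ of choices improves this load only by a constant factor \cite{abku,vocking}.

Panigrahy, Basu, Towsley, Swami and Leung \cite{spot,spotjournal} looked for a policy that does well on both counts. They proved that choosing between the two nearest servers (sPOT) leaves the maximum load at $\Omega(\log n/\log\log n)$. They then proposed sampling two of the $k$ nearest servers ($k$-sPOT), or sampling two servers with inverse-square weights (dPOT), and supported these policies by simulation. Earlier, Kenthapadi and Panigrahy \cite{kp} had given nearly tight bounds when the two choices form a random edge of a regular graph. Pourmiri, Jafari Siavoshani and Shariatpanahi \cite{cache} applied those bounds to sampling within a fixed radius in cache networks. Bogdan, Sauerwald, Stauffer and Sun \cite{local} showed that local search on the planar grid, with no fixed limit on the number of probes, gives maximum load $\Theta((\log n/\log\log n)^{1/3})$.

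These results treat particular policies, or limit the distance between the \emph{sampled} servers. The cost, however, is the distance to the \emph{selected} server. A user may always sample a remote server and almost never go there, and this freedom changes the answer. We therefore ask: \emph{what is the smallest maximum load that $d$ choices can achieve for a given expected request distance?}

We answer this for oblivious policies, in which the candidates are sampled without looking at the loads. The class contains POT, sPOT, $k$-sPOT and dPOT. We work on a torus of area $n$, so that the server spacing is one. Our lower bounds on the tradeoff hold for every placement of the servers. Our upper bounds hold for well-spread placements (Definition~\ref{def:spread}), which include the grid and, with high probability, the uniform placement. The results are as follows.

\begin{enumerate}
\item \emph{The tradeoff} (Theorem~\ref{th:main}). Fix $d\ge2$. For a distance budget $D\ge2$, let $\ell$ be the least $L\ge2$ with $F(L)\ge\log n$, where
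\begin{equation}\label{eq:F}
F(L)=2^{d-1}\max\Big\{(\log D+a_1\log L)\,a_2\cdots a_d\;:\;a_j\ge0,\ \textstyle\sum_j a_j=dL\Big\}.
\end{equation}
The optimal maximum load of an oblivious $d$-choice policy is $(1+o(1))\ell+O(\log\log n)$.
\begin{itemize}
\item For constant $D$ and $d=2$, this is $(1+o(1))\sqrt{\log n/\log\log n}$. In comparison, dPOT and $k$-sPOT with polylogarithmic $k$ have maximum load $\Omega(\log n/\log\log n)$ (Corollary~\ref{cor:known}).
\item Load $O(\log\log n)$ is attainable if and only if $\log D=\Omega(\log n/(\log\log n)^{d-1})$.
\end{itemize}
\item \emph{What it takes to do well on both counts.} Put $\Lambda=\log\log n/\log\log\log n$.
\begin{itemize}
\item For constant expected distance and load $O(\log\log n)$, it is necessary and sufficient to have $(1+o(1))\Lambda$ oblivious choices (Theorem~\ref{th:number}).
\item Two probes suffice if the load of the first sets the sampling radius of the second. The distance is then asymptotically that of nearest-server allocation, and the maximum load is $(1+o(1))\Lambda$, which is optimal for such policies (Theorem~\ref{th:adaptive}).
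\end{itemize}
\end{enumerate}

The order $(\log n/\log\log n)^{1/d}$ is known from two non-spatial models: parallel allocation in $d$ rounds \cite{adler}, and $d$-thinning \cite{fg,fl}, where each offer must be accepted or rejected before the next is seen. Our users see all $d$ loads at once, so those lower bounds do not apply. We do take from Feldheim and Li \cite{fl} the idea of dividing a load budget among successive rounds. We combine it with the repeated-edge obstruction of \cite{kp}, applied at distance scales determined by the policy. Other borrowed ideas are credited where they are used.

Section~\ref{sec:tp} sets up the model and the tools. Section~\ref{sec:obl} determines the tradeoff for oblivious policies. Section~\ref{sec:adapt} treats adaptive sampling and a growing number of choices, and Section~\ref{sec:con} concludes.

\section{Technical Preliminaries}\label{sec:tp}

Logarithms are natural and $n$ is large. An event holds with high probability (w.h.p.) if its probability tends to one.

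\subsection{Users and Servers}
\noindent\textbf{The servers:} A set $S$ of $n$ servers lies on a square torus of side $\sqrt n$, with Euclidean distance $|x-y|$. A policy may depend on $n$ and $S$. If $S$ is random, we condition on it.

\medskip
\noindent\textbf{The users:} There are $n$ users, arriving one at a time. The \emph{type} $\tau=(x,\omega)$ of a user consists of a uniform location $x$ and a private random seed $\omega$. Types are independent and identically distributed. The \emph{rate} of a set $A$ of types is $n\Pr[\tau\in A]$. The type distribution has no atoms, so a set has subsets of every smaller rate.

\subsection{Allocation Policies}
Each user is assigned irrevocably, on arrival, to one of its candidate servers. The rule that selects the candidate may be randomized and may use the entire history. We consider two ways of producing the candidates, with repetitions allowed.
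\begin{itemize}
\item \textbf{Oblivious $d$-choice policies.} The candidates are $v_1(\tau),\dots,v_d(\tau)$, for fixed measurable maps $v_j$. They may be dependent and may have different distributions.
\item \textbf{Adaptive two-choice policies.} The candidates are $v_1(\tau)$ and $v_2(\tau,i)$, for fixed measurable maps $v_1,v_2$, where $i$ is the current load of $v_1(\tau)$.
\end{itemize}
The policies of \cite{spot} are oblivious, with $d=2$. Under $k$-sPOT the candidates are sampled uniformly from the $k$ nearest servers. Under dPOT they are sampled without replacement, with server $s$ having weight $|x-s|^{-2}$.

\subsection{Performance Metrics}
\begin{definition}
The \emph{maximum load} $M$ is the largest number of users at one server after all $n$ arrivals. The \emph{expected request distance} $\overline D$ is the expectation of the average distance between a user and its assigned server.
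\end{definition}
Let $D_0$ be the mean distance from a uniform point to the nearest server. Every policy has $\overline D\ge D_0$. For any placement, the mean number of servers within distance $r$ of a uniform point is at most $\pi r^2$. In particular, $D_0=\Omega(1)$.

\subsection{Geometric Structures}
\subsubsection{Cells}
Divide the torus repeatedly into four equal squares until the side length lies in $[2,4)$. All squares so obtained are called \emph{dyadic}, and the smallest are called \emph{cells}.

\begin{definition}\label{def:spread}
A sequence of placements is \emph{well spread} if there are injections $\sigma$ from cells to servers with $\sum_c\delta(c)^2=O(n)$, where $\delta(c)=\sup_{x\in c}|x-\sigma(c)|$.
\end{definition}

\begin{lemma}\label{lm:spread}
The square grid is well spread. So is, w.h.p., a placement of $n$ independent uniform servers.
\end{lemma}
\begin{proof}
On the grid, every cell contains a server. For the uniform placement, call a dyadic square of $k$ cells \emph{deficient} if it contains fewer than $k$ servers. Its expected number of servers is at least $4k$, so by Chernoff's bound it is deficient with probability at most $e^{-k}$.

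Starting from the torus, split a square with more than one cell whenever none of its quadrants is deficient. No final square is deficient, so its cells can be mapped to distinct servers inside it. A final square of $4k$ cells contributes $O(k^2)$ to $\sum_c\delta(c)^2$ and has a deficient quadrant. Hence $\sum_c\delta(c)^2=O(n+\sum_kk^2Y_k)$, where $Y_k$ counts the deficient squares of $k$ cells. Multinomial counts are negatively associated \cite{dr}, so $\operatorname{Var}Y_k\le \mathbb EY_k\le ne^{-k}$. Thus $\sum_kk^2Y_k$ has mean $O(n)$ and standard deviation $O(\sqrt n)$, and Chebyshev's inequality applies.
\end{proof}

\subsubsection{Tiles, homes and spares}
Suppose the placement is well spread. Let $b$ be the largest power of four not exceeding $\log\log\log n$. A \emph{tile} is a dyadic square of $b$ cells, so its area is less than $16b$. In each tile $Q$, choose a cell $c_Q$ minimizing $\delta$, and call $\sigma(c_Q)$ the \emph{spare} of $Q$. By the Cauchy--Schwarz inequality,
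\begin{equation}\label{eq:spare}
\sum_Q\delta(c_Q)\le\frac1b\sum_c\delta(c)=O(n/b).
\end{equation}

\begin{lemma}\label{lm:home}
Each point can be given a \emph{home} server so that no spare is a home, points in different tiles have different homes, and the mean distance from a point to its home is $D_0+o(1)=O(1)$.
\end{lemma}
\begin{proof}
For $x$ in a cell $c\ne c_Q$ of a tile $Q$, put $\psi(x)=\sigma(c)$. For $x\in c_Q$, use an adjacent cell of $Q$ instead. The mean of $|x-\psi(x)|^2$ is $O(1)$, and hence $D_0=O(1)$.

Call a server \emph{exceptional} if it is a spare, or if it equals some $\sigma(c)$ and lies outside the tile of $c$. The home of $x$ is its nearest server if that server is in the tile of $x$ and is not exceptional. Otherwise the home is $\psi(x)$. The first two properties follow from the injectivity of $\sigma$.

If $\sigma(c)$ is outside the tile of $c$, then $\delta(c)>b^{1/6}$ or $c$ is within $b^{1/6}$ of a tile boundary. So there are $O(nb^{-1/3})$ exceptional servers. Put $r=b^{1/8}$. A point that falls back on $\psi$ has no server within $r$, or is within $r$ of a tile boundary, or is within $r$ of an exceptional server. Such points form a fraction $O(r^{-2}+rb^{-1/2}+r^2b^{-1/3})=o(1)$ of the torus. By Cauchy--Schwarz, they contribute $o(1)$ to the mean distance.
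\end{proof}

\subsubsection{Blocks and pools}
Let $1=B_0<B_1<\dots<B_I$ be powers of four, none exceeding the number of tiles. A \emph{level-$i$ block} is a dyadic square of $B_i$ tiles. Its \emph{children} are the level-$(i-1)$ blocks inside it.

Let $P_1,\dots,P_I$ be integers with $P_i\ge\sqrt{B_i}$ and $\sum_iP_i/B_i\le1$. Give each block of level $i\ge1$ a \emph{pool} of $P_i$ spares of its own tiles. Choosing in increasing order of level, we can make all pools disjoint. The \emph{level-$i$ candidate} of a user is a uniform member of the pool of its level-$i$ block. These draws are independent across users and levels.

\begin{lemma}\label{lm:pool}
Mark some users, in a way that does not depend on the level-$i$ draws. Suppose each level-$i$ block has at most $m$ marked users in expectation. Then the expected total distance from the marked users to their level-$i$ candidates is $O(nm/\sqrt{B_i})$.
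\end{lemma}
\begin{proof}
A user who draws the spare of $Q$ is within $O(\sqrt{bB_i})+\delta(c_Q)$ of it. There are $O(n/(bB_i))$ blocks, and each spare is drawn by at most $m/P_i$ marked users in expectation. Now use \eqref{eq:spare} and $P_i\ge\sqrt{B_i}$.
\end{proof}

\subsection{Occupancy Estimates}
Let $Z$ count how many of $R$ events occur, where any $k$ of them occur together with probability at most $q^k$. With $\mu=Rq$, a union bound gives
\begin{equation}\label{eq:tail}
\Pr[Z\ge k]\le(e\mu/k)^k\quad(k=1,2,\dots),\qquad \Pr[Z\ge s]\le2^{-s}\quad(s\ge6\mu).
\end{equation}
The same bounds hold for a Poisson variable of mean $\mu$.

\begin{lemma}\label{lm:group}
If a set of types of rate at least $R$ is partitioned into at most $k$ classes, then it contains $k$ disjoint sets of rate $R/(2k)$, each inside one class.
\end{lemma}
\begin{proof}
Cut from each class as many sets of rate $R/(2k)$ as possible. The remainders have total rate at most $R/2$.
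\end{proof}

\begin{lemma}\label{lm:hit}
Fix $k$ disjoint sets of types, each of rate $\lambda\le1$, and let $\theta n\le n$ users arrive. For an integer $1\le a\le\theta n$, put $\nu=k(\theta\lambda/a)^a$. With probability at least $1-16/\nu$, at least $\nu/8$ of the sets receive $a$ or more users each.
\end{lemma}
\begin{proof}
A given set receives exactly $a$ users with probability at least $\binom{\theta n}{a}(\lambda/n)^a(1-1/n)^n\ge\frac14(\theta\lambda/a)^a$. So the number of sets with $a$ or more users has mean at least $\nu/4$. By negative association \cite{dr}, its variance is at most its mean. Apply Chebyshev's inequality.
\end{proof}

We will apply Lemma~\ref{lm:hit} to a window of consecutive users, conditionally on the history before that window. The sets may then depend on this history. We also use the following lower bound of V\"ocking.

\begin{proposition}[\cite{vocking}]\label{prop:vocking}
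Fix $d\ge2$. Suppose each of $n$ balls independently draws $d$ of $n$ bins from a fixed, arbitrary joint distribution, and is placed in one of them by any online rule. Then the maximum load is $\Omega(\log\log n)$ w.h.p.
\end{proposition}

\section{Oblivious Power of $d$ Policies}\label{sec:obl}

\subsection{Policies with Nearby Candidates}
We begin with the policies proposed so far. They are limited by a direct extension of the repeated-edge argument of \cite{kp}.

\begin{lemma}\label{lm:near}
Fix $d$ and any placement. Suppose that under an oblivious policy, with probability at least $p>0$, all $d$ candidates are within distance $r\ge1$ of the user. Then $M=\Omega\big(\log n/\log(rp^{-1}\log n)\big)$ w.h.p.
\end{lemma}
\begin{proof}
On average, a cell has $O(r^2)$ servers within distance $r$. Discard the cells with more than $Cr^2/p$ such servers. For a large constant $C$, this removes at most a fraction $p/2$ of the cells. The remaining types whose candidates are all within $r$ have rate at least $pn/2$. They have at most $\kappa n$ different candidate lists, where $\kappa=\lceil(Cr^2/p)^d\rceil$.

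Lemma~\ref{lm:group} gives $\kappa n$ sets of rate $p/(4\kappa)$, each with a single list. Put $a=\lfloor\log n/(2\log(4\kappa p^{-1}\log n))\rfloor$. If $a=0$, the claim follows from $M\ge1$. Otherwise Lemma~\ref{lm:hit} applies with $\theta=1$ and $\nu\ge\sqrt n$. So w.h.p.\ some $a$ users have the same list, and $M\ge a/d$.
\end{proof}

\begin{corollary}\label{cor:known}
For well-spread placements, each of the following holds w.h.p.
\begin{enumerate}
\item[(a)] Under $k$-sPOT, $M=\Omega(\log n/\log(k\log n))$.
\item[(b)] Under dPOT, $M=\Omega(\log n/\log\log n)$.
\item[(c)] If $d$ is fixed, the candidates are independent and identically distributed given the location, and $\overline D\le D$ with $D\ge2$, then $M=\Omega(\log n/\log(D\log n))$.
\end{enumerate}
\end{corollary}
\begin{proof}
With probability at least $3/4$, a user has $k$ servers within distance $O(\sqrt k)$. This is trivial if there are fewer than $2k$ cells. Otherwise, partition the torus into equal dyadic squares of between $2k$ and $8k$ cells. At least $7/8$ of all cells have $\delta(c)=O(1)$, so in at least $3/4$ of the squares at least half of the cells do. Part (a) now follows from Lemma~\ref{lm:near}.

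For (b), take a constant $r\ge1$ such that a user has two servers within $r$ with probability at least $3/4$. The total weight of the servers beyond $r$ has mean $O(\int_r^{\sqrt n}du/u)=O(\log n)$. So with probability at least $1/2$, there are two servers within $r$ and the weight beyond $r$ is $O(\log n)$. Lemma~\ref{lm:near} applies with $p=\Omega(\log^{-2}n)$.

For (c), some candidate is within $2D$ with probability at least $1/2$, so a given candidate is with probability at least $1/(2d)$. By Jensen's inequality, all are with probability at least $(2d)^{-d}$.
\end{proof}

\begin{remark}
Part (a) confirms Conjecture 1 of \cite{spot}, that bounded $k$ gives no POT benefit. Parts (a) and (b) also show that the POT-like loads seen there in simulations of dPOT and of $k=\log n$ do not persist as $n\to\infty$. By (c), a better policy cannot draw its candidates independently from one distribution.
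\end{remark}

\subsection{A Lower Bound for Arbitrary Server Placement}
The idea is to fill a candidate list from its nearest member outwards. In the $j$th of $d$ time windows, we look for a burst of users who share their $j$ nearest candidates. If such bursts are common compared with the reciprocal of the distance to the next candidate, the policy cannot afford to divert them all. If instead that candidate is close, many users share it too, which makes bursts in the next window more likely.

In the next lemma, all parameters may depend on $n$.

\begin{lemma}\label{lm:lower}
Let $d\ge2$, $K\ge1$ and $h$ be integers with $d=o(h)$, and let $D\ge2$. Put $\Gamma=d(K+1)^d$. For nonnegative integers $k_1,k_2,\dots$, define
\begin{align*}
G_1&=h\log(\Gamma^2h), & X_1&=\log D+(k_1+2)G_1,\\
G_j&=2hX_{j-1}, & X_j&=(k_j+2)G_j\qquad(j\ge2).
\end{align*}
Suppose that $X_d\le\log n$ whenever $k_1+\dots+k_d=K$. Then, for any placement, every oblivious $d$-choice policy with $\overline D=O(D)$ has $M\ge Kh/d$ w.h.p.
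\end{lemma}
\begin{proof}
Note that $h\to\infty$ and $h\le G_1\le\log n$. All error terms below are uniform in $j$.

\emph{Step 1: distance scales.} Relabel the candidates of each type so that their distances from the user satisfy $\rho_1\le\dots\le\rho_d$, and put $\rho_{d+1}=\infty$. Define the \emph{profile} $(k_1,\dots,k_J)$ of the type recursively. Let $k_j$ be the least nonnegative integer for which $\rho_{j+1}\le e^{X_j}$ or $k_1+\dots+k_j=K$. Stop at the first index $J$ at which the sum is $K$. Then $J\le d$, and
\begin{equation}\label{eq:profile}
\rho_{j+1}\le e^{X_j}\quad\text{if }j<J,\qquad\qquad \rho_{j+1}>e^{X_j-G_j}\quad\text{if }k_j\ge1.
\end{equation}
Padding the profile with zeros shows that $X_1\le\dots\le X_J\le\log n$.

There are at most $(K+1)^d$ profiles. Fix one that has probability at least $d/\Gamma$, and keep only the types with this profile. For each $j<J$, discard the types whose location has more than $60\Gamma e^{2X_j}$ servers within distance $3e^{X_j}$. By Markov's inequality, each $j$ removes probability at most $9\pi/(60\Gamma)<1/(2\Gamma)$. The remaining types have rate at least $n/\Gamma$.

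\emph{Step 2: nested sets of types.} Classify the remaining types by $v_1$. Lemma~\ref{lm:group} gives $n$ disjoint sets of rate $\lambda_1=1/(2\Gamma)$, on each of which $v_1$ is constant. Call these sets \emph{sites}.

If $\tau$ and $\tau'$ lie in one site and $j<J$, then by \eqref{eq:profile} the distance from the location of $\tau$ to $v_{j+1}(\tau')$ is at most
\[
\rho_1(\tau)+\rho_1(\tau')+\rho_{j+1}(\tau')\le3e^{X_j}.
\]
So $v_{j+1}$ takes at most $60\Gamma e^{2X_j}$ values on a site. Each site $A_1$ therefore contains a chain $A_1\supseteq\dots\supseteq A_J$ such that $v_1,\dots,v_j$ are constant on $A_j$ and $A_j$ has rate $\lambda_j$, where
\[
\lambda_{j+1}=\lambda_je^{-2X_j}/(60\Gamma).
\]

\emph{Step 3: bursts.} Take $d$ consecutive windows of $\theta n=\lfloor n/d\rfloor$ users. All sites survive window $0$. A site \emph{survives window $j$} if it survived window $j-1$ and at least $k_jh$ users of window $j$ have type in its set $A_j$ and are assigned to one of $v_1,\dots,v_j$. Let $Z_j$ count these sites.

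By Markov's inequality, the total request distance is w.h.p.\ at most $nDh$. We show that if it is, then outside an event of probability $o(1)$,
\begin{equation}\label{eq:survive}
Z_j\ge n\exp\big(-(k_j+\tfrac12)G_j\big)\qquad(1\le j\le J).
\end{equation}
Assume this for the earlier windows. Then $Z_{j-1}\ge ne^{-G_j/(2h)}$, since $Z_0=n$ and since $Z_{j-1}\ge ne^{-X_{j-1}}$ for $j\ge2$. If $k_j=0$, then $Z_j=Z_{j-1}$ and \eqref{eq:survive} follows.

Otherwise put $a=k_jh\le\log n$. We have
\[
\log\frac{a}{\theta\lambda_j}\le\log(4\Gamma^2h)+(j-1)\log(60\Gamma)+2\sum_{i<j}X_i=(1+o(1))\frac{G_j}{h}.
\]
For $j=1$, the last equality is the definition of $G_1$. For $j\ge2$, the first two terms are $O(dG_1/h)=o(X_1)$, and the sum is $(1+o(1))X_{j-1}$ because $X_i\ge4hX_{i-1}$.

Apply Lemma~\ref{lm:hit} to window $j$ and the sets $A_j$ of the $Z_{j-1}$ surviving sites. Here
\[
\nu\ge n\exp\big(-(k_j+o(1))G_j\big)\ge e^{G_j},
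\]
because $(k_j+2)G_j\le\log n$. Except with probability $16e^{-G_1}$, at least $\nu/8$ of these sets receive $a$ or more users. The exceptional probabilities sum over $j$ to at most $16de^{-G_1}=o(1)$.

\emph{Step 4: most bursts are not diverted.} Suppose a site receives its $a$ users but does not survive. Then one of them is assigned outside $\{v_1,\dots,v_j\}$, and by \eqref{eq:profile} travels more than $e^{X_j-G_j}$. The sites are disjoint, so the number of such sites is at most
\[
nDh\,e^{G_j-X_j}\le n\exp\big(-(k_j+1-o(1))G_j\big).
\]
For $j=1$, the factor $D$ cancels and $\log h=o(G_1)$. For $j\ge2$, we used $\log(Dh)\le X_1=o(G_j)$. This bound is $o(\nu)$, so $Z_j\ge\nu/9$, which gives \eqref{eq:survive}.

In particular $Z_J\ge1$. A site that survives window $J$ has $\sum_jk_jh=Kh$ users on at most $d$ servers.
\end{proof}

\subsection{A Matching Policy for Well-Spread Server Placement}
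Our policy has $d-1$ overflow stages, each of which uses the home and one spare. We first analyze a single stage. Applying a greedy rule after a threshold has broken the graph into small components is an idea also used in \cite{bpss}. The proof below adapts the halving argument for greedy assignment \cite{anr} and the count of trees with extra edges in \cite{kp}.

Put $t=\lceil\log^2n\rceil$ and $H=\lceil2\log_2t\rceil+1$.

\medskip
\noindent\textbf{The stage rule.} For the purposes of this stage, each server has a counter, initially zero, and a number of \emph{reserve places}. A user arrives with a home and a spare.
\begin{itemize}
\item If one of the two counters is below $H$, the user joins the server with the smaller counter and increments it. Ties go to the home.
\item Otherwise the user takes a free reserve place at the spare or, failing that, at the home.
\item If neither has one, the user \emph{overflows}.
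\end{itemize}

\begin{lemma}\label{lm:stage}
Fix a sequence of at most $m$ users, with at most $t$ users per home. Let each draw a spare independently and uniformly from a pool of size $P\ge8tm$. Suppose any home and any spare together have $u$ reserve places. Then some user overflows with probability at most $m2^{-t}+2m(t^4/P)^u$.
\end{lemma}
\begin{proof}
View each user as an edge between its home and its spare. The \emph{cycle rank} of a component is its number of edges, minus its number of vertices, plus one.

Consider a component with at most $t$ homes, and hence at most $t^2$ edges, and let $c$ be its cycle rank. Let $E_i$ count its users who find both counters at least $i$. For $1\le i\le H$, exactly $E_{i-1}-E_i$ of its counters ever reach $i$. The edges counted by $E_i$ have both ends among these servers, so $E_i\le E_{i-1}-E_i+c$. Hence $E_i-c\le(E_{i-1}-c)/2$, and $E_H\le c+t^22^{-H}<c+1$. An overflow requires $E_H>u$. So it suffices to bound the probability that some component has more than $t$ homes, or has at most $t$ homes and cycle rank at least $u$.

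For each spare, join the users who drew it into a path, and call the edges of these paths \emph{links}. The links form a forest on the users. For any prescribed forest of $s$ pairs of users, the probability that each pair shares a spare is $P^{-s}$. A component with $k$ homes and cycle rank $c$ has $k-1+c$ links. Viewed as edges between homes, $k-1$ of them form a spanning tree.

We count the choices of a tree of links on $k$ homes with $z$ further links among those homes. There are at most $m$ root homes and $4^{k-1}$ ordered tree shapes. Each tree link is specified by a user of the parent home and one other user, in at most $tm$ ways. Each further link can be chosen in at most $(kt)^2$ ways. So such a configuration exists with probability at most
\[
m\,(4tm/P)^{k-1}(k^2t^2/P)^z\le m\,2^{-(k-1)}(k^2t^2/P)^z.
\]
Taking $k=t+1$ and $z=0$ gives the first term of the bound. Taking $z=u$ and summing over $k\le t$ gives the second.
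\end{proof}

\begin{lemma}\label{lm:upper}
Fix $d\ge2$ and $0<\varepsilon<1/2$, let $D\ge2$, and define $\ell$ by \eqref{eq:F}. For well-spread placements, some oblivious $d$-choice policy has $\overline D\le D_0+o(D)$ and, w.h.p., $M\le(1+2\varepsilon)\ell+O(\log\log n)$.
\end{lemma}
\begin{proof}
\emph{Parameters.} If $\ell<\log\log n$, decrease $D$ until $\ell=\log\log n$. This is possible by continuity, since $F(\log\log n)<\log n$ when $D=2$. So we may assume that $\ell\ge\log\log n$ and $F(\ell)=\log n$.

By the arithmetic--geometric mean inequality, the maximum defining $F(\ell)$ is attained at a point $(\beta,\alpha,\dots,\alpha)$. We have $\beta\le\alpha$, since otherwise exchanging the first two coordinates would increase the product. Thus
\[
\beta+(d-1)\alpha=d\ell,\qquad\beta\le\ell\le\alpha\le2\ell.
\]
Put
\[
y_1=\log D+(\beta+\varepsilon\ell)\log\ell,\qquad y_{j+1}=2\alpha y_j\quad(1\le j<d).
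\]
Then $y_d\ge F(\ell)=\log n$. Comparison with the point $(\ell,\dots,\ell)$ gives $y_d\le2^d\log n$.

For $1\le j<d$, let $B_j$ be the power of four in $[e^{2y_j},4e^{2y_j})$, and let $P_j=\lfloor B_j/d\rfloor$. Since $B_{d-1}\le4e^{y_d/\alpha}=n^{o(1)}$, the blocks and pools exist.

\emph{The policy.} The candidates of a user are its home and its candidates of levels $1,\dots,d-1$.
\begin{itemize}
\item In stage $0$, each home accepts its first $a=\lceil\beta+2\varepsilon\ell\rceil$ users. Later users overflow.
\item A user who overflows stage $j-1$ enters stage $j$, for $1\le j<d$. There it follows the stage rule with its home and its level-$j$ candidate. Each stage has its own counters and reserve places: $\lceil\alpha-\ell\rceil$ places at a home and $\lceil(1+2\varepsilon)\ell\rceil$ at a spare.
\item A user who overflows stage $d-1$ joins its home.
\end{itemize}
A home and a spare together have $u\ge\alpha+2\varepsilon\ell\ge(1+\varepsilon)\alpha$ reserve places in a stage. A spare takes part in only one stage, and $\beta+(d-1)(\alpha-\ell)=\ell$. So if nobody overflows stage $d-1$, every load is at most $(1+2\varepsilon)\ell+O(H)$, as required.

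\emph{Overflows.} Say that a level-$j$ block \emph{fails} if one of its users overflows stage $j$. Put
\[
q_0=e^{-(\beta+3\varepsilon\ell/2)\log\ell},\qquad q_j=e^{-(1+\varepsilon/2)y_{j+1}},\qquad m_j=6tq_{j-1}B_j+t^2B_{j-1}\qquad(1\le j<d).
\]
We have $\log t=o(\ell\log\ell)$, $y_j\ge\varepsilon\ell\log\ell$ and $B_{j-1}\le4e^{y_j/\alpha}$. Also $q_0\sqrt{B_1}\le2De^{-(\varepsilon/2)\ell\log\ell}$, and $q_{j-1}\sqrt{B_j}\le2e^{-\varepsilon y_j/2}$ for $j\ge2$. It follows that
\begin{equation}\label{eq:mj}
t=B_j^{o(1)},\qquad tm_j=o(B_j),\qquad m_j/\sqrt{B_j}=o(D).
\end{equation}

Let $\mathcal E_j$ be the event that every tile contains at most $t$ users and that in every level-$j$ block at most $m_j$ users enter stage $j$. The users entering stage $j$, and hence $\mathcal E_j$, are determined by the locations and the draws of levels below $j$. Condition on these data and suppose that $\mathcal E_j$ holds. Different level-$j$ blocks have disjoint homes and pools, so they fail independently. By Lemma~\ref{lm:stage} and \eqref{eq:mj}, each fails with probability at most
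\begin{equation}\label{eq:fail}
n2^{-t}+2B_j^{\,1-(1-o(1))u}\le n^{-\omega(1)}+e^{-(1+\varepsilon-o(1))y_{j+1}}\le q_j.
\end{equation}
Here we used $\alpha\to\infty$, $B_j^\alpha\ge e^{y_{j+1}}$ and $y_{j+1}=O(\log n)$.

We now show by induction that $\Pr[\mathcal E_j]=1-n^{-\omega(1)}$. The bound of $t$ users per tile holds with this probability by \eqref{eq:tail}. A failed tile has at least $a$ users, so any $k$ given tiles all fail with probability at most $(16eb/a)^{ak}$. This is at most $q_0^k$, because $a=\Theta(\ell)$ and $b=\ell^{o(1)}$.

Use this bound when $j=1$, and use \eqref{eq:fail} on $\mathcal E_{j-1}$ when $j\ge2$. In both cases \eqref{eq:tail} shows that, with probability $1-n^{-\omega(1)}$, every level-$j$ block has at most $6q_{j-1}B_j/B_{j-1}+t$ failed children. Each child contains at most $tB_{j-1}$ users, so $\mathcal E_j$ holds.

By \eqref{eq:fail}, the probability that anyone overflows stage $d-1$ is at most $nq_{d-1}+n^{-\omega(1)}\le n^{-\varepsilon/2}+n^{-\omega(1)}$.

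\emph{Distance.} Assignments to homes contribute at most $D_0+o(1)$ to $\overline D$, by Lemma~\ref{lm:home}. For level $j$, mark the users entering stage $j$ if $\mathcal E_j$ holds, and mark nobody otherwise. By Lemma~\ref{lm:pool} and \eqref{eq:mj}, assignments of marked users to level-$j$ spares contribute $O(m_j/\sqrt{B_j})=o(D)$. The complements of the events $\mathcal E_j$ contribute $\sqrt n\cdot n^{-\omega(1)}$.
\end{proof}

\subsection{The Optimal Tradeoff}

\begin{theorem}\label{th:main}
Fix $d\ge2$, let $D=D(n)\ge2$, and let $\ell$ be the least $L\ge2$ with $F(L)\ge\log n$, where $F$ is given by \eqref{eq:F}.
\begin{enumerate}
\item[(a)] For any placement, every oblivious $d$-choice policy with $\overline D=O(D)$ satisfies, w.h.p.,
\[
M\ge(1-o(1))\ell\qquad\text{and}\qquad M=\Omega(\log\log n).
\]
\item[(b)] For well-spread placements, some oblivious $d$-choice policy has $\overline D\le D_0+o(D)$ and, w.h.p.,
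\[
M\le(1+o(1))\ell+O(\log\log n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) is Lemma~\ref{lm:upper}, with $\varepsilon$ tending to zero sufficiently slowly.

In (a), the second bound is Proposition~\ref{prop:vocking}. For the first we may therefore assume that $\ell\to\infty$, so that $F(\ell)=\log n$. Fix $K$, and put $h=\lfloor d\ell/(K+3d)\rfloor$ and $\gamma=(K+2d)/(K+3d)<1$. If $k_1+\dots+k_d=K$, the numbers $a_j=(k_j+2)h$ have sum at most $\gamma d\ell$. Also $G_1/h\le(1+o(1))\log\ell$. Hence
\[
X_d=2^{d-1}\big(\log D+a_1G_1/h\big)a_2\cdots a_d\le(1+o(1))\gamma^{d-1}F(\ell)\le\log n.
\]
Lemma~\ref{lm:lower} gives $M\ge Kh/d=\big(K/(K+3d)-o(1)\big)\ell$ w.h.p. Since $K$ is arbitrary, (a) follows.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $d\ge2$, and consider oblivious $d$-choice policies on well-spread placements.
\begin{enumerate}
\item[(a)] The least maximum load attainable w.h.p.\ with $\overline D=O(1)$ is
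\[
(1+o(1))\left(\frac{d\log n}{2^{d-1}\log\log n}\right)^{1/d}.
\]
It is attained with $\overline D=(1+o(1))D_0$.
\item[(b)] For $D\ge2$, maximum load $O(\log\log n)$ is attainable w.h.p.\ with $\overline D=O(D)$ if and only if $\log D=\Omega\big(\log n/(\log\log n)^{d-1}\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $D=2$, the arithmetic--geometric mean inequality gives $F(L)=(1+o(1))2^{d-1}L^d\log L$ as $L\to\infty$. So $\log\ell=(1/d+o(1))\log\log n$, and (a) follows. For general $D$ we have $F(L)=\Theta\big(L^{d-1}(\log D+L\log L)\big)$. Thus the condition in (b) is equivalent to $\ell=O(\log\log n)$.
\end{proof}

\begin{remark}
The last estimate shows that the optimal maximum load has order
\[
\log\log n+\min\left\{\Big(\frac{\log n}{\log\log n}\Big)^{1/d},\ \Big(\frac{\log n}{\log D}\Big)^{1/(d-1)}\right\}.
\]
The curve is flat over a long range. With two choices, even the leading constant is unchanged as long as $\log D=o(\sqrt{\log n\log\log n})$.
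\end{remark}

\section{Achieving Low Load and Low Request Distance Together}\label{sec:adapt}

Recall that $\Lambda=\log\log n/\log\log\log n$. An oblivious policy spends one candidate on each distance scale. An adaptive policy can read the appropriate scale from the load of the first server.

\subsection{A Policy with Load-Dependent Sampling Radius}
Load-dependent probing goes back at least to Czumaj and Stemann \cite{cs}, who vary the number of probes. Successive overflow tables appear in multilevel hashing \cite{bk}. Here there are at most two probes, and the load determines the radius of the second.

Assume that the placement is well spread. Put $L=\lceil\Lambda\rceil$, $T=\lceil\sqrt L\rceil$ and $g=\lfloor L/15\rfloor$. Let $B_1$ be the power of four in $[L^{16},4L^{16})$, and let $B_{i+1}=B_i^{\,g}$ for $i\ge1$. Let $I$ be the last index for which $B_I$ does not exceed the number of tiles. Use pools of size $P_i=\sqrt{B_i}$. Since $B_I\le n$,
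\begin{equation}\label{eq:I}
I\le1+\frac{\log\log n}{\log g}=(1+o(1))\Lambda.
\end{equation}

\noindent\textbf{Adaptive POT (aPOT).} A user first reads the load of its home. If this load is $T+i-1$ with $1\le i\le I$, the user probes its level-$i$ candidate, and joins it if its load is below $L$. In every other case the user joins its home.

\begin{lemma}\label{lm:apot}
Under aPOT, $\overline D=D_0+o(1)$, and $M\le(1+o(1))\Lambda$ w.h.p.
\end{lemma}
\begin{proof}
We analyze a Poisson number of users with mean $2n$. They include the first $n$ users except with probability $e^{-\Omega(n)}$, which is negligible for both claims. They can be generated by a Poisson process in space and time, so arrivals in disjoint regions are independent. Each user draws its candidates of all levels in advance.

Say that a level-$i$ block \emph{fails} if one of its homes reaches load $T+i$. A user who finds load at least $T+i$ at its home does not touch any pool of level at most $i$. So the home loads of the block, truncated at $T+i$, evolve together with its pools of level at most $i$ as a closed system. Failure therefore depends only on the arrivals in the block and their draws of level at most $i$. We claim that
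\begin{equation}\label{eq:afail}
\Pr[\text{a given level-$i$ block fails}]\le B_{i+1}^{-3}\qquad(0\le i\le I).
\end{equation}

A failed tile has at least $T$ users. By \eqref{eq:tail}, this has probability at most $(32eb/T)^T\le B_1^{-3}$.

Now take a block of level $i\ge1$, and write $B=B_i$. Its children fail independently. By induction, $L$ or more of them fail with probability at most $(B\cdot B^{-3})^L=B^{-2L}$. A child has at most $32bB_{i-1}\le B^{1/8}/6$ users in expectation. So some child has more than $B^{1/8}$ users with probability at most $B\,2^{-B^{1/8}}\le B^{-L}$, where we used $B^{1/8}\ge LB^{1/16}$. Outside these two events, the failed children contain at most $LB^{1/8}\le B^{1/4}$ users. This set of users does not depend on the level-$i$ draws.

If the block fails, some user found its level-$i$ candidate at load $L$. That user and the $L$ occupants all found load $T+i-1$ at their homes. Thus $L+1$ users of failed children drew the same spare. The failure probability is therefore at most
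\[
B^{-2L}+B^{-L}+B^{1/2}\big(B^{1/4}/B^{1/2}\big)^{L+1}\le B^{-L/5}\le B_{i+1}^{-3}.
\]
This proves \eqref{eq:afail}.

There are fewer than $B_{I+1}$ blocks of level $I$, so w.h.p.\ none of them fails. In that case $M\le\max\{L,T+I\}\le(1+o(1))\Lambda$, by \eqref{eq:I}.

For the distance at level $i$, mark the users of the failed level-$(i-1)$ blocks. Only marked users probe a level-$i$ candidate. By Cauchy--Schwarz and \eqref{eq:afail}, the expected number of marked users in a level-$i$ block is at most
\[
(B_i/B_{i-1})\cdot O(bB_{i-1})\cdot B_i^{-3/2}=O\big(bB_i^{-1/2}\big).
\]
By Lemma~\ref{lm:pool}, assignments to spares add $\sum_{i\ge1}O(b/B_i)=o(1)$ to $\overline D$. Lemma~\ref{lm:home} covers the assignments to homes.
\end{proof}

\subsection{Optimality among Adaptive Two-Choice Policies}
The next bound is a layered induction in the manner of \cite{abku}. It uses no geometry and assumes nothing about the request distance.

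\begin{lemma}\label{lm:alower}
Every adaptive two-choice policy has $M\ge(1-o(1))\Lambda$ w.h.p.
\end{lemma}
\begin{proof}
Fix $0<\varepsilon<1$. In this proof, put $L=\lfloor(1-\varepsilon)\Lambda\rfloor$ and $y_i=(3L)^i\log\log n$. Then $y_{L+1}=(\log n)^{1-\varepsilon+o(1)}$.

By Lemma~\ref{lm:group}, there are $n$ disjoint sets of types of rate $1/2$, on each of which $v_1$ is constant. Call them sites. By \eqref{eq:tail}, w.h.p.\ no site receives more than $\log n$ users. Take $L+1$ consecutive windows of $\lfloor n/(L+1)\rfloor$ users. Let $Z_i$ count the sites whose server $v_1$ has load at least $i$ after window $i$, with $Z_0=n$.

Suppose that $Z_i\ge ne^{-y_i}$, where $i\le L$. Classify the types of these sites by $v_2(\tau,i)$. Lemma~\ref{lm:group} gives $n$ groups of rate $e^{-y_i}/4$, on each of which $v_2(\cdot,i)$ is constant. Apply Lemma~\ref{lm:hit} to window $i+1$ with $a=L+1$. Here
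\[
\nu\ge n\left(\frac{e^{-y_i}}{8L(L+1)}\right)^{L+1}\ge ne^{-2Ly_i}=n^{1-o(1)}.
\]
So, except with probability $n^{-1+o(1)}$, at least $\nu/8$ groups receive $L+1$ users.

If $M\le L$, each such group has an arrival whose site is counted by $Z_{i+1}$. Otherwise all of its arrivals found load exactly $i$ at their first candidate and did not join it, so they all joined the common second candidate. Hence $Z_{i+1}\ge\nu/(8\log n)\ge ne^{-y_{i+1}}$.

Outside an event of probability $o(1)$, the assumption $M\le L$ thus gives $Z_{L+1}\ge1$, a contradiction.
\end{proof}

Lemmas~\ref{lm:apot} and \ref{lm:alower}, with $D_0=\Omega(1)$, give the following.

\begin{theorem}\label{th:adaptive}
For well-spread placements, the adaptive two-choice policy aPOT has $\overline D=(1+o(1))D_0$ and, w.h.p.,
\[
M=(1+o(1))\frac{\log\log n}{\log\log\log n}.
\]
No adaptive two-choice policy improves either quantity by more than a factor $1+o(1)$, whatever its value of the other.
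\end{theorem}

\subsection{The Number of Oblivious Choices Required}

\begin{theorem}\label{th:number}
Fix $0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] Let $d\le(1-\varepsilon)\Lambda$. For any placement and any constant $C$, every oblivious $d$-choice policy with $\overline D=O(1)$ has $M\ge C\log\log n$ w.h.p.
\item[(b)] Let $d\ge(1+\varepsilon)\Lambda$. For well-spread placements, some oblivious $d$-choice policy has $\overline D=(1+o(1))D_0$ and $M=o(\log\log n)$ w.h.p.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), we may take $C$ to be a positive integer and, by repeating candidates, $d=\lfloor(1-\varepsilon)\Lambda\rfloor$. Apply Lemma~\ref{lm:lower} with $D=2$, $K=Cd$ and $h=\lceil\log\log n\rceil$. Then $d=o(h)$ and $G_1=O(h^2)$. If $\sum_jk_j=K$, the arithmetic--geometric mean inequality gives
\[
X_d\le(G_1+1)(2h)^{d-1}\prod_{j=1}^d(k_j+2)\le(G_1+1)\big(2(C+2)h\big)^d=(\log n)^{1-\varepsilon+o(1)}.
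\]
So $M\ge Kh/d=Ch$ w.h.p.

For (b), let each user draw all of its aPOT candidates in advance. This makes aPOT an oblivious policy with $I+1$ choices, and $I+1\le d$ by \eqref{eq:I}. Now apply Lemma~\ref{lm:apot}.
\end{proof}

\section{Conclusion}\label{sec:con}

For $n$ users and $n$ well-spread servers on a torus, we determined the tradeoff between maximum load and expected request distance for every fixed number of oblivious choices, up to a factor $1+o(1)$ and an additive $O(\log\log n)$ in the load. No such policy has both the load of POT and the request distance of nearest-server allocation. Both are attained with about $\log\log n/\log\log\log n$ oblivious choices, or with two probes when the first load sets the radius of the second.

The results are asymptotic, and the constants in our policies were chosen to keep the proofs short rather than to suit networks of practical size. The policies also set aside spare servers and do not simply select the less loaded candidate. It remains open to find the leading constant in Theorem~\ref{th:main} when $\ell=O(\log\log n)$, and to determine the tradeoff when users also depart.

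\begin{thebibliography}{99}
\bibitem{adler} M.~Adler, S.~Chakrabarti, M.~Mitzenmacher and L.~Rasmussen. Parallel randomized load balancing. \emph{Random Structures \& Algorithms}, 13(2):159--188, 1998.
\bibitem{abku} Y.~Azar, A.~Z. Broder, A.~R. Karlin and E.~Upfal. Balanced allocations. \emph{SIAM Journal on Computing}, 29(1):180--200, 1999.
\bibitem{anr} Y.~Azar, J.~Naor and R.~Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms}, 18(2):221--237, 1995.
\bibitem{bpss} N.~Bansal, M.~Prabhu, S.~Singla and S.~M. Sundaram. Online graph balancing and the power of two choices. arXiv:2604.04159, 2026.
\bibitem{local} P.~Bogdan, T.~Sauerwald, A.~Stauffer and H.~Sun. Balls into bins via local search. In \emph{SODA}, 2013.
\bibitem{bk} A.~Z. Broder and A.~R. Karlin. Multilevel adaptive hashing. In \emph{SODA}, 1990.
\bibitem{cs} A.~Czumaj and V.~Stemann. Randomized allocation processes. \emph{Random Structures \& Algorithms}, 18(4):297--331, 2001.
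\bibitem{dr} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures \& Algorithms}, 13(2):99--124, 1998.
\bibitem{fg} O.~N. Feldheim and O.~Gurel-Gurevich. The power of thinning in balanced allocation. arXiv:1807.01132, 2018.
\bibitem{fl} O.~N. Feldheim and J.~Li. Load balancing under $d$-thinning. arXiv:1908.10278, 2019.
\bibitem{kp} K.~Kenthapadi and R.~Panigrahy. Balanced allocation on graphs. In \emph{SODA}, 2006.
\bibitem{spot} N.~K. Panigrahy, P.~Basu, D.~Towsley, A.~Swami and K.~K. Leung. On the analysis of spatially constrained power of two choice policies. arXiv:2011.02653, 2020.
\bibitem{spotjournal} N.~K. Panigrahy, T.~Vasantam, P.~Basu, D.~Towsley, A.~Swami and K.~K. Leung. On the analysis and evaluation of proximity-based load-balancing policies. \emph{ACM Transactions on Modeling and Performance Evaluation of Computing Systems}, 2022.
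\bibitem{cache} A.~Pourmiri, M.~Jafari Siavoshani and S.~P. Shariatpanahi. Proximity-aware balanced allocations in cache networks. arXiv:1610.05961, 2016.
\bibitem{vocking} B.~V\"ocking. How asymmetry helps load balancing. \emph{Journal of the ACM}, 50(4):568--589, 2003.
\end{thebibliography}

\end{document}
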